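\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\F}{\mathscr F}
\newcommand{\Fb}{\overline{\mathscr F}}

\title{Almost sure non-convergence to the optimal risk in the training of\\ deep neural networks with smooth activations}
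\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do, Jentzen, and Riekert proved that stochastic gradient descent (SGD) methods miss the optimal true risk of a deep neural network with positive probability. Their proof uses dead neurons and needs an activation that is constant on an interval. We show that training can miss the optimal true risk with probability \emph{one}, and that this requires no dead neurons. For every depth, all widths (at least two in the first hidden layer), and every law of the initialization there is a learning problem with bounded data on which the risk almost surely converges to a strictly suboptimal value. The result covers gradient flow and Adam with growing mini-batches for the tanh, logistic, softplus, SiLU, and GELU activations. It covers plain SGD with arbitrary mini-batches for the first two activations, and for the other three unless the parameters blow up. The learning rates may be of order $1/k$ or decay slightly more slowly. The bad problems lie arbitrarily close to every data set with distinct inputs and fewer points than first-layer neurons. We also show that, already on finite data sets, the optimal excess risk can be missed by an arbitrarily large factor with probability arbitrarily close to one. Both results follow from impossibility theorems for a general class of descent methods.
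\end{abstract}

\tableofcontents

\section{Introduction}

Deep artificial neural networks (ANNs) are usually trained by stochastic gradient descent (SGD) or by an adaptive variant such as Adam \cite{KB}. The purpose of training is to minimize the true risk. A basic question is therefore whether the true risk along the training process tends to its infimum when time and data are unlimited.

Do, Jentzen, and Riekert \cite{DJR} showed that, with positive probability, it does not. In their argument a whole layer is dead at initialization and stays dead. This cannot happen for tanh, softplus, SiLU, or GELU. Moreover, a small failure probability is compatible with strong positive statements. Training might always succeed with positive probability, so that some restart eventually succeeds. It might also always come within a constant factor of the optimum with a probability bounded from below. This work disproves both statements.
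\begin{enumerate}[(i)]
\item In Theorem~\ref{thm:abs1} we show, for a large class of activations and every descent method in the sense of Definition~\ref{def:descent}, that there are learning problems on which the optimal true risk is missed \emph{with probability one}. Theorem~\ref{thm:main1} below is a special case.
\item In Theorem~\ref{thm:abs2} we show in the same generality that there are finite data sets on which, \emph{with probability arbitrarily close to one}, the optimal excess risk is missed \emph{by an arbitrarily large factor} at every training step. Theorem~\ref{thm:main2} below is a special case.
\end{enumerate}
We first fix the notation for networks and training methods.

\subsection{Deep ANNs and their training}

\begin{definition}
Let $L\ge2$, let $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$ with $\ell_0=d$ and $\ell_L=1$, and let $\sigma\colon\R\to\R$ be continuous. A parameter $\theta\in\R^{\fd}$, where $\fd=\sum_{l=1}^L\ell_l(\ell_{l-1}+1)$, lists the coefficients of affine maps $\mathcal A_l\colon\R^{\ell_{l-1}}\to\R^{\ell_l}$. Its realization is
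\[
\cN_\theta=\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\dots\circ\sigma\circ\mathcal A_1,
\]
with $\sigma$ applied componentwise. A \emph{learning problem} is a Borel probability measure on $[0,1]^d\times[-1,1]$. We write $\cP$ for the set of learning problems and $W_1$ for the Wasserstein distance on $\cP$. For $(X,Y)$ with law $B\in\cP$, the true risk, the optimal true risk, and the excess risk are
\[
\fL_B(\theta)=\E|\cN_\theta(X)-Y|^2,\qquad \fL_B^*=\inf_{\theta\in\R^\fd}\fL_B(\theta),\qquad \cE_B(\theta)=\E\bigl|\cN_\theta(X)-\E[Y|X]\bigr|^2 .
\]
\end{definition}

\begin{setting}\label{set:intro}
Let $\sigma$ be the tanh, logistic, softplus, SiLU, or GELU activation. Let $\Theta_0$ be an arbitrary $\R^\fd$-valued random variable. Let $\mu\in(0,1]$ and $\rho=1-2^{-L}\mu/(48L)$. Let $\gamma_k\ge0$ and $M_k\in\N$, $k\in\N$, with $\sup_k k^\rho\gamma_k<\infty$. For $B\in\cP$ let $(X_k^i,Y_k^i)$, $k,i\in\N$, be i.i.d.\ with law $B$ and independent of $\Theta_0$, and write
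\begin{equation}\label{eq:G}
G_k=\frac1{M_k}\sum_{i=1}^{M_k}\nabla_\theta|\cN_\theta(X_k^i)-Y_k^i|^2\Big|_{\theta=\Theta_{k-1}} .
\end{equation}
Fix one of the following methods, and let $\P_B$ be the law of the process $\Theta$ that it produces.
\begin{enumerate}[(a)]
\item Gradient flow: $\frac{\mathrm d}{\mathrm dt}\Theta_t=-\nabla\fL_B(\Theta_t)$.
\item Plain SGD: $\Theta_k=\Theta_{k-1}-\gamma_kG_k$, where $\sigma$ is the tanh or the logistic activation.
\item Adam with gradients $G_k$, learning rates $\gamma_k$, decay parameters $\beta_1\ge0$ and $\beta_2\in(\beta_1^2,1)$, and a positive regularizing constant, where $\inf_k k^{-\mu}M_k>0$.
\end{enumerate}
\end{setting}

The learning rates need not be summable. For example, $\gamma_k=\gamma k^{-\alpha}$ is allowed for all $\gamma>0$ and $\alpha\in[\rho,1]$.

\subsection{Non-convergence with probability one}

\begin{theorem}\label{thm:main1}
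Assume Setting~\ref{set:intro}. Let $B^\circ\in\cP$ be supported on $n<\ell_1$ points with distinct inputs, and let $\eta>0$. Then there is $B\in\cP$ with $W_1(B,B^\circ)<\eta$ such that $\fL_B(\Theta_k)$ converges $\P_B$-almost surely and
\[
\P_B\Bigl(\inf_{k\in\N_0}\fL_B(\Theta_k)>\fL_B^*\Bigr)=1 .
\]
\end{theorem}

With $n=1$ the theorem applies to every architecture with $\ell_1\ge2$. Every learning problem is a $W_1$-limit of finitely supported problems with distinct inputs. Hence every neighbourhood of every learning problem contains, for each network with a sufficiently wide first hidden layer, a problem on which training fails almost surely.

One problem $B$ can serve countably many methods at once; see Theorem~\ref{thm:abs1}. If $B$ is chosen for a standard normal $\Theta_0$, then Fubini's theorem shows that it serves every absolutely continuous initialization. For plain SGD with softplus, SiLU, or GELU the conclusion holds almost surely on the event that the parameters do not blow up at a polynomial rate; see Corollary~\ref{cor:final}.

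The idea of the proof is as follows. Pointwise limits of realizations can have jumps. A Vapnik--Chervonenkis (VC) argument gives finitely many data points that use up the capacity of the network except for one jump of nearly fixed height. We add light data points that accumulate at the site of this jump. To approach the optimal risk, the network must push a steep transition across all of them, and groups of oppositely labelled points form barriers on the way. A barrier at a very fine scale is almost invisible during any given finite time. So, if training succeeded with positive probability, an arbitrarily small change of the problem would trap the successful runs. The probability of being trapped would then be discontinuous at this problem. But it is lower semicontinuous, and therefore continuous at a generic problem.

\subsection{Non-convergence by an arbitrarily large factor with high probability}

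Theorem~\ref{thm:main1} does not say by how much the optimum is missed. The next result shows that no approximation ratio can be guaranteed, even for a fixed network and finite data.

\begin{theorem}\label{thm:main2}
Assume Setting~\ref{set:intro}. Let $B^\circ\in\cP$ be supported on $n<\ell_1$ points with distinct inputs, and let $\eta,\varepsilon>0$ and $K\ge1$. Then there is a finitely supported $B\in\cP$ with $W_1(B,B^\circ)<\eta$ such that
\[
\P_B\Bigl(\inf_{k\in\N_0}\cE_B(\Theta_k)>K\inf_{\theta\in\R^\fd}\cE_B(\theta)\Bigr)\ge1-\varepsilon .
\]
\end{theorem}

Here $1-\varepsilon$ cannot be replaced by $1$. Indeed, for finite data and these activations, every gradient flow whose initial risk is close enough to $\fL_B^*$ has risk tending to $\fL_B^*$ \cite{KGDJ}. So a Gaussian initialization succeeds with positive probability. Theorem~\ref{thm:main1} shows that this guarantee does not extend to general true risks.

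Our results have the following limits. Unlike \cite{DJR}, which treats essentially all data distributions, they are worst-case statements. The problem $B$ is not explicit and depends on the architecture and the method. The absolute risk gap may be very small. Adam with a fixed mini-batch size is not covered, since it need not be a descent method.

\subsection{Literature review}

The closest earlier work is \cite{DJR}. For activations with a flat piece it proves a positive failure probability for each architecture, and a failure probability tending to one along very deep architectures. It builds on the dead-neuron arguments in \cite{CJR,Lu}. For ReLU networks of growing width, failure probabilities tending to one are obtained in \cite{JR} for shallow networks and the true risk, and in \cite{DHJ} for deep networks and the empirical risk. Other negative results come from non-vanishing learning rates \cite{DGJ} or from the bias of Adam's adaptive scaling \cite{RKK,DDJW}. None of these mechanisms applies to gradient flow with the activations in Setting~\ref{set:intro}.

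For smooth activations it is known that suitable data create suboptimal local minima or valleys \cite{AHW,DLS,VBB}. Such results locate traps, but they do not show that a random initialization almost surely ends in one. Hardness results such as \cite{BR,Shamir} bound the running time from below and do not exclude convergence in infinite time. Recent convergence results for empirical risks with analytic activations are given in \cite{IJ}.

Several of our ingredients come from elsewhere. Discontinuous limits of realizations appear in \cite{PRV}, and o-minimal structures are applied to the training of smooth networks in \cite{KGDJ}. Hiding part of a distribution from a learner until a late time is the device behind the classical slow-rate theorems \cite[Chapter~7]{DGL}. The generic continuity of semicontinuous functions is due to Baire; see \cite[Chapter~7]{Oxtoby}. To our knowledge, the rigidity statement in Proposition~\ref{prop:rigid} and its combination with these tools are new.

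\subsection{Structure of this article}

Section~\ref{sec:steps} concerns only the set of realizations and constructs the rigid jump. In Section~\ref{sec:abstract} we build the learning problems and prove both theorems for abstract descent methods. In Section~\ref{sec:concrete} we verify that the methods of Setting~\ref{set:intro}, among others, are descent methods.

\section{Rigid steps among the limits of realization functions}\label{sec:steps}

The main result of this section is Proposition~\ref{prop:rigid}. It gives finitely many data points whose approximate interpolation leaves room for essentially one kind of jump at a given site. Lemmas~\ref{lem:scales} and~\ref{lem:tail} turn this statement about limits into statements about actual networks.

\subsection{Mathematical framework}

\begin{setting}\label{set:steps}
Let $\sigma$ be Lipschitz continuous, not affine, and definable in an o-minimal expansion of the real field. Let $n<\ell_1$, let $x_1,\dots,x_n\in[0,1]^d$ be distinct, let $y_1,\dots,y_n\in(-1,1)$, and put $D_0=\{x_1,\dots,x_n\}$. Fix $e\in\R^d\setminus\{0\}$ with $x_1+e\in[0,1]^d$. We identify $t\in[0,1]$ with the point $x_1+te$, so that $0$ stands for $x_1$. Let $\F$ be the set of all realizations, restricted to $[0,1]^d$. Let $\Fb$ be its closure in the compact product space $[-\infty,\infty]^{[0,1]^d}$.
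\end{setting}

The activations of Setting~\ref{set:intro} are definable in the Pfaffian closure of the real field, which is o-minimal \cite{Sp}. We use two standard facts about a definable family of sets \cite[Chapters~3 and~5]{vdD}: its members have a uniformly bounded number of connected components, and it has finite VC dimension. By the first fact there is $N\in\N$ such that, for all $f\in\F$, $c\in\R$, and intervals $I\subseteq\R$,
\begin{equation}\label{eq:N}
\{t\in[0,1]:f(t)\in I\}\ \text{ and }\ \{t\in[0,1]:|f(t)-c|\in I\}\ \text{ have at most $N$ components.}
\end{equation}

Finitely many strict inequalities between values of some $h\in\Fb$ are also satisfied by some $f\in\F$. Hence \eqref{eq:N} shows that $h(0+)=\lim_{t\downarrow0}h(t)$ exists in $[-\infty,\infty]$ for every $h\in\Fb$. We call $h\in\Fb$ a \emph{step} if $h(0)$ and $h(0+)$ are finite and different. Its \emph{jump} is $J(h)=h(0+)-h(0)$.

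For a step $g$, the map $h\mapsto(h-g(0))/J(g)$ preserves $\F$ and $\Fb$. To work \emph{in the units of $g$} means to apply this map to all functions and labels. In these units $g(0)=0$ and $g(0+)=1$.

\subsection{Existence of rigid steps}

\begin{lemma}\label{lem:step}
Assume Setting~\ref{set:steps} and let $c>0$. Then there is a step $h$ with $J(h)=c$ and $h(x_i)=y_i$ for all $i$.
\end{lemma}

\begin{proof}
The function $\varphi(s)=\sigma(s+1)-\sigma(s)$ is bounded and definable, so it has finite limits at $\pm\infty$. It is not constant. Otherwise $\sigma$ minus a linear function would be periodic and definable, hence constant. Choose $s_0$ with $\varphi(s_0)\ne\varphi(+\infty)$. As $a\to\infty$, the functions $x\mapsto\varphi(s_0+a\langle e,x-x_1\rangle)$ converge pointwise. A multiple $u$ of the limit satisfies $u(0+)-u(0)=c$.

Since $\sigma$ is continuous and not a polynomial, the functions $\sigma(\langle w,\cdot\rangle+b)$ span a dense subspace of $C([0,1]^d)$ \cite{LLPS}. Hence $n-1$ of them, together with the constant $1$, restrict to a basis of $\R^{D_0}$. Adding a suitable combination of these to $u$ gives a function $h$ with the required values and jump. It is a pointwise limit of networks with one hidden layer of $n+1\le\ell_1$ neurons.

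It remains to see that each such shallow network $F$ lies in $\Fb$. Choose $s_1$ at which $\sigma$ has a nonzero derivative. In each later hidden layer use one neuron to apply the map $v\mapsto(\sigma(s_1+av)-\sigma(s_1))/(a\sigma'(s_1))$. As $a\to0$ this map tends to the identity locally uniformly, so the resulting realizations tend to $F$.
\end{proof}

\begin{prop}[Rigid steps]\label{prop:rigid}
Assume Setting~\ref{set:steps} and let $\eta>0$. Then there are a step $g$, a finite set $D\supseteq D_0$, and numbers $\tau\in(0,\frac1{20}]$ and $z_1\in(0,1)$ with the following properties.
\begin{enumerate}[(i)]
\item\label{it:r1} $|g(x_i)-y_i|<\eta$ for all $i$, $|g|\le1$ on $D$, and $|g(0)|+|J(g)|\le1$.
\item\label{it:r2} The segment $(0,z_1]$ does not meet $D$, and on it $|g-1|\le\frac1{100}$ in the units of $g$.
\item\label{it:r3} In the units of $g$, let $h$ be a step with $|J(h)|\le3$ and $|h-g|\le\tau$ on $D$. Then every $t\in(0,z_1]$ with $|h(t)|\le4$ satisfies $|h(t)-1|\le\frac1{100}$.
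\end{enumerate}
\end{prop}

\begin{proof}
Put $\lambda=10^{-3}$. Write $\Delta h(t)=h(t)-h(0)$ and
\[
\Gamma_h(s,t)=|\Delta h(t)-\Delta h(s)|-\tfrac\lambda2|\Delta h(s)| .
\]
The sets $\{(s,t)\in[0,1]^2:\Gamma_f(s,t)>0\}$, $f\in\F$, form a definable family. Let $v\in\N$ exceed its VC dimension. Decrease $\eta$ if necessary and choose $c>0$ such that $c'=4^vc$ satisfies $\max_i|y_i|+\eta+8c'\le1$.

Call a pair $(g,D)$ \emph{admissible} if $g$ is a step, $D\supseteq D_0$ is finite, and
\[
|g(x_i)-y_i|<\eta\ \text{ for all }i,\qquad |J(g)|\le c',\qquad |g-g(0)|<2c'\ \text{ on }D\setminus D_0 .
\]
Call a step $h$ a \emph{competitor} of $g$ if $|J(h)|\le4|J(g)|$ and $|J(h)-J(g)|>\lambda|J(g)|$.

\emph{Step 1: the height of the jump.} We claim that for some admissible pair $(\tilde g,\tilde D)$ the values of $\tilde g$ on $\tilde D$ cannot be approximated arbitrarily well by competitors of $\tilde g$.

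Suppose not. For $l=0,\dots,v$ we construct points $t_0>\dots>t_l>0$ and steps $g_s$, $s\in\{0,1\}^l$, such that
\begin{itemize}
\item $(g_s,D_0\cup\{t_0,\dots,t_l\})$ is admissible and $|J(g_s)|\le4^lc$;
\item $|\Delta g_s(t_l)-J(g_s)|<\frac\lambda{10}|J(g_s)|$;
\item for $1\le i\le l$, the number $\Gamma_{g_s}(t_{i-1},t_i)$ is positive if $s_i=1$ and negative if $s_i=0$.
\end{itemize}
For $l=0$ take the step from Lemma~\ref{lem:step} and a small $t_0$. Given level $l<v$, put $g_{s0}=g_s$. Let $g_{s1}$ be a competitor of $g_s$ so close to $g_s$ on $D_0\cup\{t_0,\dots,t_l\}$ that all the strict inequalities for these values persist. In particular, both $h=g_{s0}$ and $h=g_{s1}$ satisfy $|\Delta h(t_l)-J(g_s)|<\frac\lambda{10}|J(g_s)|$. As $t\downarrow0$,
\[
\Gamma_h(t_l,t)\to|J(h)-\Delta h(t_l)|-\tfrac\lambda2|\Delta h(t_l)| .
\]
For $h=g_{s0}$ the limit is negative, because $\frac\lambda{10}<\frac\lambda2(1-\frac\lambda{10})$. For $h=g_{s1}$ it is positive, because $\frac{9\lambda}{10}>\frac\lambda2(1+\frac\lambda{10})$. There are finitely many $s$, so every sufficiently small $t_{l+1}$ completes level $l+1$.

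At level $v$, approximate each $g_s$ by an element of $\F$. This shows that the $v$ pairs $(t_{i-1},t_i)$ are shattered, contrary to the choice of $v$. The claim follows.

\emph{Step 2: excursions.} We now work in the units of $\tilde g$. Choose $\tilde\tau\in(0,\lambda]$ so small that the set $U=\{h:|h-\tilde g|<\tilde\tau\text{ on }\tilde D\}$ contains no competitor of $\tilde g$, and that its elements inherit the strict inequalities in the definition of admissibility. Let $\mathcal S$ be the set of steps $h\in U$ with $|J(h)|\le4$. It contains $\tilde g$, and every $h\in\mathcal S$ satisfies
\begin{equation}\label{eq:height}
|J(h)-1|\le\lambda\qquad\text{and}\qquad|h(0+)-1|\le2\lambda .
\end{equation}
Say that $h$ has $k$ \emph{excursions} if there are $1\ge a_1>b_1>\dots>a_k>b_k>0$ with
\begin{equation}\label{eq:exc}
4\lambda<|h(a_i)-1|<6\qquad\text{and}\qquad|h(b_i)-1|<3\lambda\qquad\text{for all }i .
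\end{equation}
By \eqref{eq:N} this forces $k\le N$. Choose $g\in\mathcal S$ with the largest possible $k\ge0$. Let $D$ consist of $\tilde D$ and the corresponding points $a_i,b_i$. Choose $z_1$ so small that \ref{it:r2} holds. Choose $\tau\in(0,\frac1{20}]$ so small that every $h$ with $|h-g|\le2\tau$ on $D$ lies in $U$ and satisfies \eqref{eq:exc} at the same points.

Let $h$ and $t$ be as in \ref{it:r3}. Convert the assumptions to the units of $\tilde g$, using $|g(0)|<\lambda$ and \eqref{eq:height} for $g$. We find that $|h-g|\le2\tau$ on $D$, that $h\in\mathcal S$, and that $|h(t)-1|<6$. If $|h(t)-1|>4\lambda$, then $a_{k+1}=t$ and a small $b_{k+1}$ give one more excursion, by \eqref{eq:height}. Hence $|h(t)-1|\le4\lambda$, and
\[
\frac{|h(t)-g(0+)|}{|J(g)|}\le\frac{6\lambda}{1-\lambda}\le\frac1{100}.
\]
This is \ref{it:r3}. Finally, in the original units we have $|g(x_i)-y_i|<\eta$. The values of $g$ on $D\setminus D_0$ and the numbers $g(0)\pm J(g)$ lie within $\eta+8c'$ of $y_1$. This gives \ref{it:r1}.
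\end{proof}

\subsection{Realization functions on separated scales}

Fix $g,D,\tau,z_1$ as in Proposition~\ref{prop:rigid}. From now until the end of Section~\ref{sec:abstract} we work in the units of $g$. Put
\[
V=\{h\in\Fb:|h-g|\le\tau\text{ on }D\}.
\]
Note that $|h(0)|\le\frac1{20}$ for $h\in V$. Given points $z_1>z_2>\cdots>0$, write $D_k=D\cup\{z_1,\dots,z_k\}$. Write $f\approx_kh$ if the truncations of $f$ and $h$ to $[-k^2-1,k^2+1]$ differ by less than $k^{-4}$ on $D_k$. In that case $|f-h|<k^{-4}$ at every point of $D_k$ where $|f|\le k^2$. Say that $f$ has a \emph{$k$-plateau} if
\[
k^{-4}\le|f(t)-f(0)|\le3\qquad\text{for all }t\in[z_{k+1},z_k].
\]

\begin{lemma}\label{lem:scales}
There is a sequence $z_1>z_2>\cdots$ tending to $0$ such that the following holds for all $k\ge2$.
\begin{enumerate}[(i)]
\item\label{it:s1} If $f\in\F\cap V$ has a $k$-plateau, then there is $h\in\Fb$ with $f\approx_kh$ and $|h-1|\le\frac1{100}$ on $(0,z_k]$.
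\item\label{it:s2} If $f\in\F\cap V$ has a $k$-plateau, then $|f(z_j)-f(0)|>\frac12$ for all $j\le k$.
\item\label{it:s3} For every $f\in\F$ there is $\tilde f\in\F$ with $f\approx_k\tilde f$ and $|\tilde f-\tilde f(0)|\le1$ on $[0,z_{k+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_2=z_1/2$ and suppose that $z_1,\dots,z_k$ are chosen. We show that every sufficiently small $z_{k+1}\le z_k/2$ works. For $z\in(0,z_k)$ the sets
\[
C_z=\{h\in V:k^{-4}\le|h-h(0)|\le3\text{ on }[z,z_k]\}
\]
are compact, and they decrease as $z\downarrow0$. Their intersection $C_0$ consists of steps $h\in V$ with $|J(h)|\le3$ and $|h|\le4$ on $(0,z_k]$. By Proposition~\ref{prop:rigid}\ref{it:r3}, these satisfy $|h-1|\le\frac1{100}$ on $(0,z_k]$. The set $\{f\in\Fb:f\approx_kh\text{ for some }h\in C_0\}$ is open and contains $C_0$. By compactness it contains $C_z$ for all small $z$. This gives \ref{it:s1}, with $h\in C_0$.

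If in addition $|f(z_j)-f(0)|\le\frac12$ for some $j\le k$, then $|h(z_j)|\le\frac12+\frac1{20}+\frac1{16}$. This contradicts Proposition~\ref{prop:rigid}\ref{it:r3} and proves \ref{it:s2}.

For \ref{it:s3}, total boundedness gives a finite subset of $\F$ that contains, for each $f\in\F$, some $\tilde f\approx_kf$. Its elements are continuous at $0$.
\end{proof}

Fix such a sequence. For $r\ge2$ and $f\in\F$ put
\[
\psi_r(f)=\frac1r\sum_{j=r}^{2r-1}\min\bigl\{1,\,4(f(z_j)-f(0))^2\bigr\}.
\]
This quantity measures how far the transition of $f$ has advanced through the points $z_r,\dots,z_{2r-1}$.

\begin{lemma}\label{lem:tail}
Let $f\in\F\cap V$, $i\ge3$, and $r\ge2$.
\begin{enumerate}[(i)]
\item\label{it:t1} Suppose that $f$ has no $k$-plateau with $k\ge i$. Then all but at most $N$ indices $j\ge i$ satisfy
\[
|f(z_j)-1|\ge\tfrac9{10}\qquad\text{and}\qquad(f(z_j)-y)^2-(f(0)-y)^2\ge-3i^{-4}\quad\text{for }y\in\{0,1\}.
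\]
For the remaining indices the last difference is at least $-2$.
\item\label{it:t2} If $\psi_r(f)\le\frac12$, then $f$ has no $k$-plateau with $k\ge2r$.
\item\label{it:t3} If $\psi_r(f)=\frac12$, then $\frac1r\sum_{j=r}^{2r-1}\bigl(f(z_j)^2-f(0)^2\bigr)\ge\frac1{20}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:N}, the set $\{t:i^{-4}\le|f(t)-f(0)|\le3\}$ has at most $N$ components. A component containing two points $z_j$ with $j\ge i$ would give a plateau. So all but $N$ of these points satisfy $|f(z_j)-f(0)|<i^{-4}$ or $|f(z_j)-f(0)|>3$. Since $|f(0)|\le\frac1{20}$, this proves \ref{it:t1}.

If $\psi_r(f)\le\frac12$, then $|f(z_j)-f(0)|\le\frac12$ for some $j<2r$. Hence \ref{it:t2} follows from Lemma~\ref{lem:scales}\ref{it:s2}.

If $\psi_r(f)=\frac12$, then the mean of $(f(z_j)-f(0))^2$ over $r\le j<2r$ is at least $\frac18$. We have $f(z_j)^2\ge\frac12(f(z_j)-f(0))^2-f(0)^2$. Therefore the mean in \ref{it:t3} is at least $\frac1{16}-\frac2{400}\ge\frac1{20}$.
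\end{proof}

\section{Abstract non-convergence results for descent methods}\label{sec:abstract}

This section contains our two main results, Theorems~\ref{thm:abs1} and~\ref{thm:abs2}. They use only two properties of the training method.

\subsection{Mathematical framework for descent methods}

\begin{definition}\label{def:descent}
A \emph{training method} assigns to each $B\in\cP$ the law $\P_B$ of a continuous process $(\Theta_t)_{t\ge0}$ in $\R^\fd$. Discrete methods are interpolated linearly. Let $\cG$ be a measurable set of paths. We speak of a \emph{descent method on $\cG$} if the following two conditions hold.
\begin{enumerate}
\item[(C)] If $B_r\to B$ weakly, then there are processes $\Theta^{(r)}$ and $\Theta$ on one probability space, with laws $\P_{B_r}$ and $\P_B$, such that $\Theta^{(r)}_k\to\Theta_k$ almost surely for every $k\in\N_0$.
\item[(D)] For every $\delta>0$ there is $T\in\N$ such that all $B\in\cP$ satisfy
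\[
\P_B\bigl(\cG\cap\{\fL_B(\Theta_t)>\fL_B(\Theta_k)+\delta\text{ for some integer }k\ge T\text{ and some }t\ge k\}\bigr)\le\delta .
\]
\end{enumerate}
If $\cG$ is the set of all paths, we simply speak of a \emph{descent method}.
\end{definition}

Letting $\delta\downarrow0$ in (D) shows that $\fL_B(\Theta_k)$ converges to a finite limit almost surely on $\cG$.

\begin{setting}\label{set:abstract}
Let $\sigma$ be Lipschitz continuous, not affine, and definable in an o-minimal expansion of the real field. Let $B^\circ\in\cP$ be supported on $n<\ell_1$ points with distinct inputs $x_1,\dots,x_n$, and let $\eta>0$.
\end{setting}

Apply Section~\ref{sec:steps} with numbers $y_i\in(-1,1)$ close to the labels of $B^\circ$, and with a small tolerance in Proposition~\ref{prop:rigid}. We can then choose probabilities $\pi_x>0$, $x\in D$, such that
\[
B^*=\sum_{x\in D}\pi_x\,\delta_{(x,g(x))}\qquad\text{satisfies}\qquad W_1(B^*,B^\circ)<\eta .
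\]
Put $w=\frac12\min_x\pi_x$. All problems below have the form $(1-s)B^*+sB'$ with $B'\in\cP$ and with $s\le\frac12$ as small as we wish. They are thus within $\eta$ of $B^\circ$. By Proposition~\ref{prop:rigid}\ref{it:r1}, the labels $-1,0,1$ in the units of $g$ correspond to original labels in $[-1,1]$.

Let $f_\theta$ be $\cN_\theta$ in the units of $g$. Let $\cL_B(f)$ be the risk of a function $f$ in these units, and put $\cL_B^*=\inf_{f\in\F}\cL_B(f)$. We write $\cL_B(\theta)$ and $\psi_r(\theta)$ for $\cL_B(f_\theta)$ and $\psi_r(f_\theta)$. Since $\cL_B$ is a fixed positive multiple of $\fL_B$, condition (D) holds for $\cL_B$ as well.

The map $(\theta,x)\mapsto f_\theta(x)$ is continuous. Consequently each $\psi_r$ is continuous in $\theta$, and $\psi_r\to0$ locally uniformly as $r\to\infty$. Also $\cL_{B_r}\to\cL_B$ locally uniformly whenever $B_r\to B$ weakly.

\subsection{A Baire space of learning problems}

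Fix a large integer
\begin{equation}\label{eq:j0}
j_0\ge\max\Bigl\{200N,\ \frac{100}w,\ \frac4{w\tau^2},\ 2+\max_D|g|\Bigr\}\qquad\text{and put}\qquad m=\frac2{j_0}.
\end{equation}
For summable sequences $p=(p_j)_{j\ge j_0}$ and $q=(q_j)_{j\ge j_0}$ write $P_i=\sum_{j\ge i}p_j$ and $Q_i=\sum_{j\ge i}q_j$, and put $P=P_{j_0}$ and $Q=Q_{j_0}$. Let $\fB$ be the set of all $(p,q)$ with $P<m$ and
\begin{equation}\label{eq:B}
\frac1{j(j+1)}\le p_j\le\frac1{100Nj},\qquad0\le q_j\le\frac1{100Nj},\qquad10Q_j\le P_j\qquad\text{for all }j\ge j_0 .
\end{equation}
Note that $P_j\ge1/j$. The set $\fB$ contains the pair given by $p_j=\frac1{j(j+1)}$ and $q_j=0$. With the $\ell^1$-metric it is an open subset of a complete metric space, hence a Baire space. We identify $(p,q)\in\fB$ with the learning problem
\[
B=(1-2m)B^*+(m-P)\,\delta_{(0,1)}+(m-Q)\,\delta_{(0,0)}+\sum_{j\ge j_0}\bigl(p_j\,\delta_{(z_j,1)}+q_j\,\delta_{(z_j,0)}\bigr).
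\]
The two atoms at the site $0$ are a reserve from which barriers can be drawn.

For $k\ge j_0-1$ let $\cL_B^k$ be $\cL_B$ with the terms $j>k$ omitted. From \eqref{eq:j0} and \eqref{eq:B} we obtain
\begin{equation}\label{eq:basic}
\cL_B(g)\le m,\qquad\text{and}\qquad\cL_B^k(f)\ge w\tau^2\ge2m\quad\text{for all }f\in\F\setminus V .
\end{equation}
If $k\ge j_0$, $f\in\F\cap V$, and $\cL_B^k(f)\le1$, then $|f(z_j)|\le j+2$ for $j_0\le j\le k$. So $|f|\le k^2$ at every point that enters $\cL_B^k$. For such $f$, Minkowski's inequality gives
\begin{equation}\label{eq:approx}
f\approx_kh\quad\Longrightarrow\quad\cL_B^k(h)\le\cL_B^k(f)+3k^{-4}.
\end{equation}

\begin{lemma}[A transition that stops is suboptimal]\label{lem:subopt}
Let $B\in\fB$. Then
\begin{enumerate}[(i)]
\item\label{it:o1} $\lim_{k\to\infty}\inf_{\F}\cL_B^k=\cL_B^*$, and
\item\label{it:o2} $\cL_B(f)\ge\cL_B^*+\frac1{4r}$ for all $r\ge j_0$ and $f\in\F$ with $\psi_r(f)\le\frac12$.
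\end{enumerate}
In particular, the infimum $\cL_B^*$ is not attained in $\F$.
\end{lemma}

\begin{proof}
Clearly $\inf_\F\cL_B^k\le\cL_B^*$. By \eqref{eq:basic} we also have $\inf_\F\cL_B^k\le m$. Let $f\in\F$ with $\cL_B^k(f)<2m$. Then $f\in V$, and by \eqref{eq:approx} the function $\tilde f$ from Lemma~\ref{lem:scales}\ref{it:s3} satisfies
\[
\cL_B(\tilde f)\le\cL_B^k(f)+3k^{-4}+9(P_{k+1}+Q_{k+1}).
\]
This proves \ref{it:o1}. It follows that $\cL_B^*\le\cL_B(h)$ for every $h\in\Fb$ that is finite at the inputs of $B$, because $\inf_\F\cL_B^k\le\cL_B^k(h)\le\cL_B(h)$. In particular $\cL_B^*\le m$.

In \ref{it:o2} we may therefore assume that $\cL_B(f)<2m$, so that $f\in V$. Let $i\ge j_0$ be minimal such that $f$ has no $k$-plateau with $k\ge i$. By Lemma~\ref{lem:tail}\ref{it:t2} we have $i\le2r$. We claim that there is $h\in\Fb$ with
\[
|h(z_j)-1|\le\tfrac1{100}\ \text{ for all }j\ge i\qquad\text{and}\qquad\cL_B^{i-1}(h)\le\cL_B^{i-1}(f)+\tfrac1{100i}.
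\]
If $i>j_0$, then $f$ has an $(i-1)$-plateau, and the claim follows from Lemma~\ref{lem:scales}\ref{it:s1} and \eqref{eq:approx}. If $i=j_0$, take $h=g$. Indeed, $a=m-P\le1/j_0$ equals $\cL_B^{j_0-1}(g)$, while
\[
\cL_B^{j_0-1}(f)\ge wf(0)^2+a(f(0)-1)^2\ge a-\frac{a^2}w\ge a-\frac1{100j_0}.
\]

The terms $j\ge i$ contribute at most $10^{-4}P_i+1.03\,Q_i\le0.11P_i$ to $\cL_B(h)$. By Lemma~\ref{lem:tail}\ref{it:t1} and \eqref{eq:B}, they contribute at least $0.81(P_i-\frac1{100i})\ge0.8P_i$ to $\cL_B(f)$. Hence
\[
\cL_B(f)-\cL_B^*\ge\cL_B(f)-\cL_B(h)\ge0.68P_i\ge\frac1{2i}\ge\frac1{4r}.
\]
The last assertion holds because $\psi_r(f)\to0$ for every $f\in\F$.
\end{proof}

For $r\ge j_0$ define the height of the $r$-th barrier by
\[
H_r(B)=\sup_{k\ge j_0}\ \inf\bigl\{\cL_B^k(f):f\in\F,\ \psi_r(f)=\tfrac12\bigr\}.
\]
Then $\cL_B\ge H_r(B)$ on $\{\psi_r=\frac12\}$. Each point entering $\cL_B^k$ carries a mass that is bounded below uniformly over $\fB$. Hence $|\cL_B^k-\cL_{B'}^k|\le C_k\|B-B'\|_{\ell^1}(1+\cL_B^k)$ on $\F$, with a constant $C_k$ independent of $B$ and $B'$. So each inner infimum is continuous in $B$, and $H_r$ is lower semicontinuous on $\fB$.

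\begin{lemma}[Invisible barriers]\label{lem:barrier}
Let $B\in\fB$ and let $b>0$ be sufficiently small. Then for all large $r$ there is $B_r\in\fB$ with $\|B_r-B\|_{\ell^1}\le22b$, such that $B_r\to B$ weakly and
\[
\liminf_{r\to\infty}H_r(B_r)\ge\cL_B^*+\frac b{20}.
\]
\end{lemma}

\begin{proof}
Let $b\le\min\{\frac1{12000N},\frac{m-P}{40}\}$. Define $B_r=(p',q')$ by keeping $p_j$ and $q_j$ for $j<r$ and setting
\[
p_j'=\frac1{j(j+1)}+\frac{20b}r\mathbf 1_{[2r,3r)}(j),\qquad q_j'=\frac br\mathbf 1_{[r,2r)}(j)\qquad\text{for }j\ge r .
\]
The bounds on $p_j'$ and $q_j'$ in \eqref{eq:B} follow from the choice of $b$ and $j_0$. The inequality $10Q_j'\le P_j'$ is clear for $j\ge r$. For $j<r$ and large $r$ we have
\[
P_j'-10Q_j'\ge P_j-10Q_j-P_r+10b\ge0 .
\]
For large $r$ we also have $P'\le P+\frac1r+20b<m$, and the $\ell^1$-distance is at most $21b+P_r+Q_r+\frac1r\le22b$. The measure $B_r$ arises from $B$ by moving inputs within $[0,z_r]$ without changing their labels. Hence $B_r\to B$ weakly.

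Let $f\in\F$ with $\psi_r(f)=\frac12$. If $f\notin V$, then $\cL_{B_r}^{3r}(f)\ge2m\ge\cL_B^*+\frac b{20}$. If $f\in V$, then Lemma~\ref{lem:tail} gives
\begin{align*}
\cL_{B_r}^{3r}(f)&\ge\cL_B^{r-1}(f)-\frac2r+\frac br\sum_{j=r}^{2r-1}\bigl(f(z_j)^2-f(0)^2\bigr)+\frac{20b}r\sum_{j=2r}^{3r-1}\bigl((f(z_j)-1)^2-(f(0)-1)^2\bigr)\\
&\ge\inf_\F\cL_B^{r-1}-\frac2r+\frac b{20}-20b\Bigl(\frac3{r^4}+\frac{2N}r\Bigr).
\end{align*}
The assertion now follows from Lemma~\ref{lem:subopt}\ref{it:o1}.
\end{proof}

\subsection{Non-convergence with probability one}

\begin{theorem}\label{thm:abs1}
Assume Setting~\ref{set:abstract}. Let countably many training methods be given, each a descent method on its own set $\cG$. Then there is $B\in\cP$ with $W_1(B,B^\circ)<\eta$ such that each of them satisfies
\[
\P_B\Bigl(\cG\cap\Bigl\{\inf_{k\in\N_0}\fL_B(\Theta_k)=\fL_B^*\Bigr\}\Bigr)=0 .
\]
In fact, this holds for all $B$ in a residual subset of $\fB$.
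\end{theorem}

\begin{proof}
Countable intersections of residual sets are residual, so we consider one method. Put
\[
S(B)=\Bigl\{\liminf_{k\to\infty}\cL_B(\Theta_k)=\cL_B^*\Bigr\}.
\]
Since $\cL_B^*$ is not attained, it suffices to show that $\P_B(\cG\cap S(B))=0$ for a residual set of $B$.

\emph{Step 1: trapped runs fail.} Let $T_i$ be the time in (D), applied to $\cL_B$ with $\delta=2^{-i}$. For $I\in\N$ and $B\in\fB$ let $E_I(B)$ be the event that there are integers $i\ge I$, $k\ge T_i$, and $s\ge j_0$ with
\begin{equation}\label{eq:cert}
\psi_s(\Theta_k)<\tfrac12\qquad\text{and}\qquad\cL_B(\Theta_k)+2^{-i}<H_s(B).
\end{equation}
Suppose that \eqref{eq:cert} holds and that the risk never exceeds $\cL_B(\Theta_k)+2^{-i}$ after time $k$. Then the continuous path cannot reach $\{\psi_s=\frac12\}$ after time $k$. By Lemma~\ref{lem:subopt}\ref{it:o2} its risk stays at or above $\cL_B^*+\frac1{4s}$. Therefore (D) gives
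\begin{equation}\label{eq:trap}
\P_B\bigl(\cG\cap S(B)\cap E_I(B)\bigr)\le\sum_{i\ge I}2^{-i}=2^{1-I}.
\end{equation}

\emph{Step 2: semicontinuity.} Put $\Phi_I(B)=\P_B(E_I(B))$. Let $B_r\to B$ in $\fB$, hence weakly, and couple the processes as in (C). The inequalities \eqref{eq:cert} are strict and $H_s$ is lower semicontinuous. So, almost surely, if they hold for $(B,\Theta)$, then they hold for $(B_r,\Theta^{(r)})$ for all large $r$. By Fatou's lemma, $\Phi_I$ is lower semicontinuous.

A bounded lower semicontinuous function on a metric space is continuous on a residual set \cite[Chapter~7]{Oxtoby}. Hence the points at which all $\Phi_I$ are continuous form a residual subset of the Baire space $\fB$. Fix such a point $B$.

\emph{Step 3: successful runs can be trapped.} Fix $I$ and a small $b>0$. Let $H_s^b$ be the infimum of $H_s$ over the closed ball of radius $22b$ around $B$ in $\fB$. Define $E_I^b$ like $E_I(B)$, but with $H_s^b$ in place of $H_s(B)$. By lower semicontinuity, $E_I^b$ increases to $E_I(B)$ as $b\downarrow0$.

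Take $B_r$ from Lemma~\ref{lem:barrier} and couple the processes as in (C). Almost surely on $E_I^b$, the path $\Theta^{(r)}$ lies in $E_I(B_r)$ for all large $r$, with the same $i,k,s$.

On $S(B)$, choose $i\ge I$ with $2^{-i}<\frac b{60}$, and then $k\ge T_i$ with $\cL_B(\Theta_k)<\cL_B^*+\frac b{60}$. As $r\to\infty$ we have $\psi_r(\Theta_k^{(r)})\to0$ and $\cL_{B_r}(\Theta_k^{(r)})\to\cL_B(\Theta_k)$. By Lemma~\ref{lem:barrier}, \eqref{eq:cert} then holds for $(B_r,\Theta^{(r)})$ with $s=r$, for all large $r$.

Fatou's lemma yields
\[
\sup_{B'\in\fB,\ \|B'-B\|_{\ell^1}\le22b}\Phi_I(B')\ \ge\ \liminf_{r\to\infty}\Phi_I(B_r)\ \ge\ \P_B\bigl(E_I^b\cup S(B)\bigr).
\]
Let $b\downarrow0$. Since $\Phi_I$ is continuous at $B$, we get $\P_B(E_I(B))\ge\P_B(E_I(B)\cup S(B))$. Thus $S(B)\subseteq E_I(B)$ up to a null set. By \eqref{eq:trap}, $\P_B(\cG\cap S(B))\le2^{1-I}$ for every $I$, which completes the proof.
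\end{proof}

\subsection{Non-convergence by an arbitrarily large factor}

\begin{theorem}\label{thm:abs2}
Assume Setting~\ref{set:abstract}, fix a descent method, and let $\varepsilon>0$ and $K\ge1$. Then there is a finitely supported $B\in\cP$ with $W_1(B,B^\circ)<\eta$ and
\[
\P_B\Bigl(\inf_{k\in\N_0}\cE_B(\Theta_k)>K\inf_\theta\cE_B(\theta)\Bigr)\ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a chain of problems.} Let $R\ge4/\varepsilon$ be an integer and put $A=9K$. For $b>0$ put $b_j=(100A)^{j-1}b$ and $m=A\sum_{j=1}^Rb_j$. Fix $b\le\varepsilon/4$ so small that $3m$ is an allowed value of $s$ in the discussion after Setting~\ref{set:abstract}, and that
\[
3m\le w\tau^2,\qquad\frac mw+\sqrt{\frac mw}\le\tau,\qquad4A^2b_R\le w .
\]
Put $B_0=(1-3m)B^*+m(\delta_{(0,-1)}+\delta_{(0,0)}+\delta_{(0,1)})$. We shall choose large integers $r_1,\dots,r_R$ with $r_{j+1}\ge3r_j$. The problem $B_j$ arises from $B_{j-1}$ by moving mass away from the site $0$ as follows.
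\begin{itemize}
\item Mass $b_j$ with label $0$ is spread evenly over the points $z_i$ with $r_j\le i<2r_j$.
\item Mass $Ab_j$ with label $1$ is spread evenly over the points $z_i$ with $2r_j\le i<3r_j$.
\end{itemize}
Write $\cL_{B_j}=\nu_j+\cE_j$, where $\cE_j$ is the excess risk in the units of $g$ and $\nu_j\le2m$ is the Bayes risk.

We have $g(0+)=1$, and the regression function of $B_j$ at $0$ is $-A\sum_{l\le j}b_l$ divided by the mass at $0$. Since $g\in\Fb$ and $B_j$ has finite support, it follows for large $r_1$ that
\[
\inf_\F\cE_j\le\cE_j(g)\le\frac{(2Ab_j)^2}w+2b_j+b_j\le4b_j .
\]
The three terms come from the site, the moved mass with label $0$, and the moved mass with label $1$. Call $f\in\F$ \emph{$j$-good} if $\cE_j(f)<Ab_j/2$. As $A/2>4K$, it suffices to find $j\in\{1,\dots,R\}$ such that
\begin{equation}\label{eq:goal}
\P_{B_j}(f_{\Theta_k}\text{ is $j$-good for some }k\in\N_0)\le\varepsilon .
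\end{equation}

\emph{Step 2: the landscape.} For large $r_1$ we claim that
\begin{align}
f\text{ is $l$-good}\quad&\Longrightarrow\quad\psi_{r_j}(f)>\tfrac12\ \text{ for all }1\le j\le l,\label{eq:A}\\
\psi_{r_{j+1}}(f)=\tfrac12\quad&\Longrightarrow\quad\cL_{B_R}(f)\ge\nu_j+4Ab_j\qquad(1\le j<R).\label{eq:Bar}
\end{align}
An $l$-good $f$ has $\cE_l(f)\le m$, so it lies in $V$ by the choice of $b$. If $\psi_{r_j}(f)\le\frac12$ for some $j\le l$, then Lemma~\ref{lem:tail} gives $\cE_l(f)\ge0.81(1-N/r_l)Ab_l>Ab_l/2$. This proves \eqref{eq:A}.

In \eqref{eq:Bar}, if $f\notin V$, then $\cL_{B_R}(f)\ge3m\ge\nu_j+b_{j+1}$. If $f\in V$, then Lemma~\ref{lem:tail} gives
\[
\cL_{B_R}(f)\ge\cL_{B_j}(f)+\frac{b_{j+1}}{20}-\frac3{r_1^4}-\frac{2N}{r_1}\ge\nu_j+4Ab_j .
\]

\emph{Step 3: the choice of the scales.} Let $T$ be the time in (D), applied to $\cL_B$ with $\delta=b$. Once $r_1,\dots,r_j$ are fixed, each $B_l$ with $l>j$ tends weakly to $B_j$ as $r_{j+1}\to\infty$, uniformly in the later choices. By (C), the probability of an open event that depends on finitely many iterates is weakly lower semicontinuous in the problem.

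First choose an open ball that contains $\Theta_0,\dots,\Theta_T$ with $\P_{B_0}$-probability greater than $1-\varepsilon/8$. Take $r_1$ so large that the same holds under each $\P_{B_j}$, and that $\psi_{r_1}<\frac12$ on this ball. By \eqref{eq:A}, the times $k\le T$ then contribute at most $\varepsilon/8$ to \eqref{eq:goal}.

Suppose that $r_1,\dots,r_j$ are fixed. For $T_j,\Lambda_j\in\N$ consider the open event
\[
S_j=\Bigl\{\max_{k\le T_j}|\Theta_k|<\Lambda_j,\ \text{ and }f_{\Theta_k}\text{ is $j$-good for some integer }k\in[T,T_j]\Bigr\}.
\]
Choose $T_j$ and $\Lambda_j$ such that
\[
\P_{B_j}(S_j)\ge\P_{B_j}(f_{\Theta_k}\text{ is $j$-good for some }k\ge T)-\varepsilon/8 .
\]
If $j<R$, take $r_{j+1}$ so large that, whatever the later choices, $\P_{B_R}(S_j)\ge\P_{B_j}(S_j)-\varepsilon/8$ and
\begin{equation}\label{eq:ball}
\psi_{r_{j+1}}(\theta)<\tfrac12\quad\text{and}\quad|\cL_{B_R}(\theta)-\cL_{B_j}(\theta)|\le b\qquad\text{whenever }|\theta|\le\Lambda_j .
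\end{equation}

\emph{Step 4: a run succeeds at most once.} Work under $\P_{B_R}$, outside the exceptional event in (D). Let $j<R$. On $S_j$ there is $k\in[T,T_j]$ with $\cL_{B_R}(\Theta_k)\le\nu_j+Ab_j/2+b$. After time $k$ the risk stays at most $\nu_j+Ab_j/2+2b<\nu_j+4Ab_j$. By \eqref{eq:Bar} and \eqref{eq:ball}, we have $\psi_{r_{j+1}}<\frac12$ at all integer times. By \eqref{eq:A}, no $S_l$ with $l>j$ occurs.

Hence $\sum_j\P_{B_R}(S_j)\le1+Rb$, and some $j$ satisfies $\P_{B_R}(S_j)\le\frac1R+b\le\frac\varepsilon2$. For this $j$ the left side of \eqref{eq:goal} is at most $\frac\varepsilon2+\frac{3\varepsilon}8$, which completes the proof.
\end{proof}

\section{Concrete non-convergence results for SGD and Adam}\label{sec:concrete}

It remains to verify conditions (C) and (D) for actual optimizers. The arguments are standard. The point to check is that all estimates are uniform in the learning problem.

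\subsection{Mathematical framework for the optimizers}

\begin{setting}\label{set:opt}
Let $\sigma\in C^2(\R)$ have bounded first and second derivatives. Let $\mu\in(0,1]$, $\kappa=\mu/(48L)$, and $\rho=1-2^{-L}\kappa$. Let $\Theta_0$, $\gamma_k$, $M_k$, and $G_k$ be as in Setting~\ref{set:intro}, and assume that $\Theta_k=\Theta_{k-1}-\gamma_kA_km_k$ in one of the following two cases.
\begin{enumerate}[(I)]
\item\label{it:I} $A_k$ is the identity and $m_k=G_k$.
\item\label{it:II} There are $C<\infty$ and $\alpha\in(0,1)$ with the following properties. We have $m_k=\sum_{j=1}^k\omega_{k,j}G_j$ with deterministic convex weights $\omega_{k,j}\le C\alpha^{k-j}$. The matrix $A_k$ is symmetric, positive semidefinite, and a continuous function of $G_1,\dots,G_k$. Moreover, $\|A_k\|\le C$, $|A_km_k|\le C$, and $M_k\ge k^\mu/C$.
\end{enumerate}
For $\Lambda\in\N$ put $\cG_\Lambda=\{|\Theta_k|\le\Lambda(k+1)^\kappa\text{ for all }k\in\N_0\}$.
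\end{setting}

Case \ref{it:II} contains Adam. Its weights are $\omega_{k,j}=(1-\beta_1)\beta_1^{k-j}/(1-\beta_1^k)\le\beta_1^{k-j}$. Its bias-corrected second moment satisfies $v_k\ge(1-\beta_2)\beta_2^{k-j}G_j^2$ coordinatewise for all $j\le k$. Since $\beta_1^2<\beta_2$, it follows that $|m_k|\le C\sqrt{v_k}$ coordinatewise. So $A_k=\operatorname{diag}(\epsilon+\sqrt{v_k})^{-1}$, with the regularizing constant $\epsilon>0$, is as required. Case \ref{it:II} also contains RMSprop, AMSGrad, Adagrad, and clipped SGD, each with growing mini-batches.

\subsection{The descent property}

\begin{lemma}\label{lem:descent}
Each method in Setting~\ref{set:opt} is a descent method on every $\cG_\Lambda$.
\end{lemma}

\begin{proof}
Each $\Theta_k$ is a continuous function of $\Theta_0$ and finitely many samples. Hence (C) follows by applying Skorokhod's representation theorem to each sample.

Below, $C$ denotes constants that may depend on $\Lambda$ but not on $B$ or $k$. By induction over the layers, for $|\theta|\le s$ with $s\ge1$ we have $|\cN_\theta|+|\nabla_\theta\cN_\theta|\le Cs^L$ and $\|\nabla_\theta^2\cN_\theta\|\le Cs^{2L}$ on $[0,1]^d$. So on the ball of radius $\Lambda(k+1)^\kappa$, the gradient and the Hessian of the loss of any sample are bounded by
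\[
a_k=Ck^{3L\kappa}=Ck^{\mu/16},\qquad\text{where }C\ge1 .
\]
Since $\rho\ge1-\mu/4$, we have
\begin{equation}\label{eq:sums}
\sum_kk^{-2\rho}a_k^4<\infty\qquad\text{and}\qquad\sum_kk^{-\rho-\mu/2}a_k^2<\infty .
\end{equation}

Let $\chi_k$ be the indicator of the event that $|\Theta_j|\le\Lambda(j+1)^\kappa$ for all $j<k$. Put
\[
e_k=m_k-\nabla\fL_B(\Theta_{k-1})\qquad\text{and}\qquad\zeta_k=-\chi_k\gamma_k\langle\nabla\fL_B(\Theta_{k-1}),A_ke_k\rangle .
\]
Since $A_k$ is positive semidefinite, Taylor's formula gives on $\cG_\Lambda$, for all $s\in[0,1]$,
\[
\fL_B(\Theta_{k-1+s})-\fL_B(\Theta_{k-1})\le s\zeta_k+C\gamma_k^2a_k^3 .
\]
Therefore, on $\cG_\Lambda$, all integers $k\ge T$ and all $t\ge k$ satisfy
\[
\fL_B(\Theta_t)-\fL_B(\Theta_k)\le2Z_T+C\sum_{j>T}\gamma_j^2a_j^3,\qquad\text{where}\qquad Z_T=\sup_{l\ge T}\Bigl|\sum_{j=T+1}^l\zeta_j\Bigr| .
\]
By \eqref{eq:sums} and Markov's inequality, (D) follows once $\sup_B\E Z_T\to0$ as $T\to\infty$.

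In case \ref{it:I}, the $\zeta_k$ are martingale differences with $|\zeta_k|\le2\gamma_ka_k^2$. Doob's inequality and \eqref{eq:sums} give the claim.

In case \ref{it:II}, let $j\le k$. We have $\E[\chi_j|G_j-\nabla\fL_B(\Theta_{j-1})|]\le a_jM_j^{-1/2}$ and $|\Theta_{k-1}-\Theta_{j-1}|\le C(k-j)j^{-\rho}$. Hence
\[
\E[\chi_k|e_k|]\le Ca_k\sum_{j=1}^k\alpha^{k-j}\bigl(j^{-\mu/2}+(k-j)j^{-\rho}\bigr)\le Ca_kk^{-\mu/2}.
\]
Thus $\E|\zeta_k|\le Ck^{-\rho-\mu/2}a_k^2$, and \eqref{eq:sums} again gives the claim.
\end{proof}

\subsection{A priori bounds}

\begin{lemma}\label{lem:apriori}
Assume Setting~\ref{set:opt}, and in case \ref{it:I} assume that $\sigma$ is bounded. Then $\inf_{B\in\cP}\P_B(\cG_\Lambda)\to1$ as $\Lambda\to\infty$.
\end{lemma}

\begin{proof}
Put $t_k=1+\sum_{j\le k}\gamma_j$, so that $t_k^{2^L}\le C(k+1)^\kappa$. It suffices to show that $|\Theta_0|\le s$ implies $|\Theta_k|\le Ct_k^{2^L}$, where $C$ may depend on $s$ but not on $k$ or the data. In case \ref{it:II} this follows from $|A_km_k|\le C$.

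Consider case \ref{it:I}. The input of every layer is bounded. Write the output as $\langle u,h\rangle$, where $u$ collects the parameters of the last layer and $|h|\le C$. Then
\[
u_k=(\mathrm{Id}-2\gamma_k\Sigma_k)u_{k-1}+O(\gamma_k),
\]
where $\Sigma_k$ is positive semidefinite and $\|\Sigma_k\|\le C$. The matrix in brackets has bounded norm, and norm at most one beyond a fixed index. Hence $|u_k|$ and all residuals are at most $Ct_k$.

The gradient with respect to layer $l<L$ is bounded by a constant times the residual times the product of the norms of the later layers. By downward induction, the parameters of layer $l$ are at most $Ct_k^{c_l}$, where $c_L=1$ and $c_l=2+\sum_{i>l}c_i$. This gives $c_l=3\cdot2^{L-1-l}\le2^L$ for $1\le l<L$.
\end{proof}

\subsection{Proofs of the results in the introduction}

\begin{cor}\label{cor:final}
Assume Setting~\ref{set:abstract}, and let $\sigma\in C^2(\R)$ have bounded first and second derivatives.
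\begin{enumerate}[(i)]
\item\label{it:f1} The conclusions of Theorems~\ref{thm:main1} and~\ref{thm:main2} hold for gradient flow, for every method in case \ref{it:II} of Setting~\ref{set:opt}, and for case \ref{it:I} if $\sigma$ is bounded.
\item\label{it:f2} In case \ref{it:I} with unbounded $\sigma$, there is $B\in\cP$ with $W_1(B,B^\circ)<\eta$ such that
\[
\P_B\Bigl(\inf_{k\in\N_0}\fL_B(\Theta_k)>\fL_B^*\quad\text{or}\quad\limsup_{k\to\infty}k^{-\kappa}|\Theta_k|=\infty\Bigr)=1 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
The gradient flow exists for all times, because $\fL_B$ is $C^2$ and $|\Theta_t-\Theta_0|^2\le t\,\fL_B(\Theta_0)$. Its risk is nonincreasing, which gives (D). If $B_r\to B$ weakly, then $\nabla\fL_{B_r}\to\nabla\fL_B$ locally uniformly, and Gronwall's lemma gives (C). The other methods in \ref{it:f1} are descent methods by Lemmas~\ref{lem:descent} and~\ref{lem:apriori}. Hence \ref{it:f1} follows from Theorems~\ref{thm:abs1} and~\ref{thm:abs2} and the remark after Definition~\ref{def:descent}.

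For \ref{it:f2}, use Lemma~\ref{lem:descent} and apply Theorem~\ref{thm:abs1} to the countable family in which SGD appears once with each set $\cG_\Lambda$, $\Lambda\in\N$.
\end{proof}

The tanh, logistic, softplus, SiLU, and GELU activations satisfy the assumptions of Corollary~\ref{cor:final}. This proves Theorems~\ref{thm:main1} and~\ref{thm:main2}.

\end{document}
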